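# Debiasing Continuous-time Nonlinear Autoregressions without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct estimators for a differential equation that is linear in its parameter are biased by measurement noise. The available corrections use the noise covariance or the independence of successive samples. We ask whether the bias can be removed when the noise has an unknown law and an unknown spectrum, which may overlap that of the signal. For analytic features and a bounded, sufficiently exciting trajectory, it can be removed to every order. For each $r$, some polynomial in the noisy data is a valid instrument up to $O(\delta^r)$ for all noises of size $\delta$ at once. A fixed number of convex programs attains this accuracy without knowledge of $\delta$. If the features are polynomial and the noise is Gaussian, the bias can be removed entirely, at any noise level, with sampling error $T^{-1/2}$ on a record of length $T$. Both results rest on a rigidity property: along a bounded trajectory, no combination of noise moments imitates a change of parameter.

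*Keywords:* system identification, errors-in-variables, instrumental variables

## 1 Introduction

Every sensor has a bandwidth. Once the sampling rate exceeds it, successive measurement errors are almost equal, and faster sampling no longer averages them away. Their spectrum and distribution are rarely known.

Kuang and Lin [1] study *nonlinear autoregressions*, in which the highest derivative of a measured signal is a linear combination of known functions of its lower derivatives. They estimate the derivatives by a filter and then regress. Least squares (LS) is biased at second order in the noise, and they give two remedies. Bias correction (BC) subtracts the second-order term using the noise covariance. Their instrumental variables estimator (IV) filters the even and odd samples separately and uses each output as an instrument for the other. All three methods are *direct*: they need no nonconvex optimization.

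Neither remedy applies to a slow sensor with unknown noise. Suppose $\ddot x=\theta_0x$ is measured as $x+\delta e$, where $e$ is smooth and stationary. As the sampling period tends to zero, the even and odd filters give the same output. Both LS and IV then tend to

$$
\frac{\theta_0\,\overline{x^2}-\delta^2\,\mathbb E\dot e^2}{\overline{x^2}+\delta^2\,\mathbb Ee^2},
$$

where the bar denotes a time average. BC would need the two noise variances in this formula.

This paper asks whether instruments can be made from the data when the noise has no known structure at all. We allow no second sensor and no lag beyond which the noise is known to be forgotten. The instrument must be a function of the same noisy vector as the regressor. We show that such instruments exist, to every order in the noise.

Table 1 compares the results with earlier methods. Appendix A discusses the literature.

| Method | Model | Assumed about the noise | Noise bias left |
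|---|---|---|---|
| §7 | analytic | stationary, mixing | $O(\delta^r)$, any $r$ |
| §8 | polynomial | stationary, mixing, Gaussian | none |
| BC, IV [1] | nonlinear | independent, known covariance | $O(\delta^3)$ |
| IV [2] | nonlinear | independent, sub-Gaussian | vanishes as $h\to0$ |
| Corrected moments [3] | nonlinear, static | i.i.d. | any order, *assuming* identification |
| Adjusted LS [4] | polynomial, static | independent Gaussian, covariance known up to scale | none |

*Table 1. Here $\delta$ is the size of the noise after filtering and $h$ is the sampling period.*

## 2 Notation

Multi-indices are written $\alpha$. Constants $C$ may change from line to line. They do not depend on the sample size or on the law of the noise.

We write $L[g]$ for a differential operator applied to a function. Juxtaposition means composition, with a function acting by multiplication. Thus $(LP)[g]=L[Pg]$, and $[L,P]=LP-PL$.

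If $L=\sum_{|\alpha|\le\ell}l_\alpha\partial^\alpha$ has order $\ell$, its principal symbol is $\sigma_L(\xi,\omega)=\sum_{|\alpha|=\ell}l_\alpha(\xi)\omega^\alpha$. We identify a polynomial $K(\omega)$ with the operator $K(\partial)$.

## 3 Problem statement

Consider a sequence of experiments with $n$ samples, period $h$, and duration $T=nh$. The signal satisfies

$$
x^{(m)}(t)^\top=\phi\big(x(t),\dots,x^{(m-1)}(t),u(t)\big)^\top\theta_0
$$

and is measured as $z_i=x(ih)+\epsilon_i$. The input $u$ may be absent, known, or measured with noise.

We estimate each column of $\theta_0$ separately, so from now on $\theta_0$ is a vector. Let $y$ be the corresponding component of $x^{(m)}$, let $w$ collect the arguments of $\phi$, and put $\xi=(w,y)\in\mathbb R^d$. Define

$$
P_\theta(\xi)=y-\phi(w)^\top\theta,\qquad P=P_{\theta_0}.
$$

The true values $\xi_1,\dots,\xi_{n'}$ at the filter times satisfy $P(\xi_j)=0$. Let $\mu_n$ be their empirical distribution.

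**Assumption 1 (Regularity of $\phi$).** The function $\phi$ is real analytic on $\mathbb R^{d-1}$. It and each of its derivatives grow at most polynomially.

**Assumption 2 (Bounded trajectory).** The $\xi_j$ lie in a fixed ball, and $\mu_n$ converges weakly to a measure $\mu$. We write $\Omega$ for the support of $\mu$.

Let $\mathcal A$ be the algebra generated by the constants and the partial derivatives of order at least one of the components of $\phi$.

**Assumption 3 (Persistency of excitation).**

- (a) The matrix $\int\phi\phi^\top d\mu$ is positive definite.
- (b) No nonzero element of $\mathcal A$ vanishes on all of $\Omega$.

Part (a) is the excitation condition of [1]. Part (b) is vacuous for linear features. For polynomial features it holds whenever $w$ is not confined to an algebraic hypersurface. Sections 9 and 10 verify it for both systems studied in [1]. Assumptions 1–3 are in force throughout.

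**Problem 4.** Estimate $\theta_0$ without using the distribution, size, or spectrum of the noise.

## 4 Solution idea

### 4.1 What noise does to an instrument

Let $\eta$ be the noise in the filtered vector, with mean zero and size $\delta$. An instrument $\psi$ gives the estimating function $\psi P_\theta$. Its mean at $\theta_0$ is

$$
\int\mathbb E\,(\psi P)(\xi+\eta)\,d\mu_n
=\sum_{2\le|\alpha|<r}\frac{\mathbb E\eta^\alpha}{\alpha!}\int\partial^\alpha[\psi P]\,d\mu_n+O(\delta^r). \tag{1}
$$

We seek a $\psi$ that is correlated with $\phi$ and makes every integral on the right vanish. The noise moments are then irrelevant, and we call $\psi$ *blind*.

By duality, the only obstacle is an identity

$$
\int K[gP]\,d\mu=\int g\,\phi^\top v\,d\mu\qquad\text{for all }g, \tag{2}
$$

where $v\ne0$ and $K$ is a combination of derivatives of order at least two. This would say that some pattern of noise moments looks exactly like a parameter change $v$.

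### 4.2 Why noise cannot imitate the parameter

If the surface $P=0$ is curved in every direction, the noise is visible in the residuals. Their variance is about $\nabla P^\top\operatorname{Cov}(\eta)\nabla P$, and its variation along the trajectory determines $\operatorname{Cov}(\eta)$.

This argument fails for linear systems and for each Lorenz equation. When it fails, however, the surface is ruled by affine subspaces. We show that (2) then forces $\mu$ to solve a differential equation along the rulings, with leading coefficients that are constant on each ruling. Such an equation has no solution of compact support.

### 4.3 Contributions

**Theorem 7 rules out (2)** at every order, in every dimension, and for every true parameter. It gives blind instruments (Theorem 8).

**Theorems 10 and 13 give estimators.** The first is direct and removes the bias to any chosen order. The second removes it exactly under Gaussian noise. Proposition 14 shows that estimators based on such averages cannot remove it exactly for general noise.

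Compared with [1], we drop independence and knowledge of the covariance. In exchange we require analytic features, all moments of the noise, convergence of $\mu_n$, and Assumption 3(b).

## 5 Statistical primitives

The filter enters only through the following definition.

**Definition 5.** Let $\hat\xi_j$ be the filter outputs and put $\eta_j=\hat\xi_j-\mathbb E\hat\xi_j$. The outputs are **$(\rho,\delta,N)$-regular** if:

1. $\|\mathbb E\hat\xi_j-\xi_j\|\le\rho$;
2. the $\eta_j$ have a common law, and $\|\eta_j\|_{L^k}\le C_k\delta$ for every $k$;
3. the strong mixing coefficients $\mathsf a(l)$ of $(\eta_j)$ satisfy $1+\sum_{l\ge1}\mathsf a(l)^{1/2}\le N$.

The constants $C_k$ are fixed. The law and $(\rho,\delta,N)$ may vary with $n$, provided that $\delta$ is bounded and

$$
\tau_n:=\rho+\delta\sqrt{N/n'}\to0.
$$

We assume regularity throughout. Two cases are of interest.

*White noise.* For i.i.d. errors with all moments, a $(\beta,\gamma)$-consistent filter of [1] is regular with $\rho=O(h^\beta)$, $\delta=O(h^\gamma)$, and $N$ equal to the window length.

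*A slow sensor.* Let $\epsilon_i=\delta e(ih)$, where $e$ is centered, stationary, and exponentially mixing, with $C^m$ paths. Suppose that $e,\dots,e^{(m)}$ have all moments and that $x$ has $p>m$ bounded derivatives. Use a fixed stencil that is exact on polynomials of degree below $p$. Taylor's theorem gives regularity with $\rho=O(h^{p-m})$ and $N=O(1/h)$, so

$$
\tau_n=O\big(h^{p-m}+\delta T^{-1/2}\big). \tag{3}
$$

Write $\hat{\mathbb E}F=\frac1{n'}\sum_jF(\hat\xi_j)$. For an integer $r\ge3$, put

$$
G(\omega)=\sum_{|\alpha|<r}\frac{\mathbb E\eta_1^\alpha}{\alpha!}\,\omega^\alpha .
$$

This polynomial has constant term $1$ and no linear term.

**Lemma 6.** Let $F$ be smooth, with $F$ and its derivatives of polynomial growth. Then

$$
\hat{\mathbb E}F=\int\mathbb EF(\xi+\eta_1)\,d\mu_n+\Delta_F
=\int G(\partial)[F]\,d\mu_n+O(\delta^r)+\Delta_F,
$$

where $\|\Delta_F\|_{L^2}\le C\tau_n$.

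The proof is in Appendix B.

## 6 Blind instruments

Call an operator $L$ with analytic coefficients **null** if $\int L[g]\,d\mu=0$ for every polynomial $g$. The following theorem is proved in Appendix C.

**Theorem 7 (Rigidity).** Let $K$ have constant coefficients and no terms of order below two. Let $Q$ be an analytic function on $\mathbb R^d$. If $KP-Q$ is null, then $KP=PK$ and $Q=0$ on $\Omega$.

**Theorem 8 (Blind instruments).** For each $r\ge3$ there is a degree $\kappa_0$ with the following property. For all large $n$ there is a vector $\psi_n$ of polynomials of degree at most $\kappa_0$, with coefficients bounded in $n$, such that

$$
\int\psi_n\phi^\top d\mu_n=I,\qquad
\int\partial^\alpha[\psi_nP]\,d\mu_n=0\quad(2\le|\alpha|<r). \tag{4}
$$

In particular, (1) is $O(\delta^r)$ for all regular noises simultaneously.

*Proof.* Let $\mathcal K$ be the span of the $\partial^\alpha$ with $2\le|\alpha|<r$. Let $\mathcal K_0$ be the subspace that commutes with $P$, and let $K^1,\dots,K^J$ be a basis of a complement $\mathcal K_1$.

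By Theorem 7 and Assumption 3(a), the functional

$$
g\mapsto\int\big(K[gP]-g\,\phi^\top v\big)\,d\mu,\qquad K\in\mathcal K_1, \tag{5}
$$

vanishes on all polynomials only if $(v,K)=0$. The pairs for which it vanishes up to degree $\kappa$ form a decreasing sequence of finite-dimensional spaces. That sequence therefore reaches zero at some $\kappa_0$.

Equivalently, the linear map

$$
g\mapsto\Big(\int g\phi\,d\mu,\ \int K^1[gP]\,d\mu,\ \dots,\ \int K^J[gP]\,d\mu\Big)
$$

is onto when restricted to degree at most $\kappa_0$. The same maps with $\mu_n$ in place of $\mu$ converge to it. For large $n$ they have uniformly bounded right inverses, which supply $\psi_n$ satisfying the conditions for $\phi$ and $\mathcal K_1$.

For $K\in\mathcal K_0$, the function $K[\psi_nP]=P\cdot K[\psi_n]$ vanishes at every $\xi_j$. This proves (4). ∎

**Remark 9 (The hypotheses are needed).** Take $P=y-\theta_0u$ and $K=\partial_y(\partial_u+\theta_0\partial_y)$. If $u$ has a standard Gaussian occupation measure, integration by parts gives $\int K[gP]\,d\mu=\int gu\,d\mu$. No blind instrument exists, so boundedness cannot be omitted. This is Reiersøl's obstruction [5]. A bounded input can match arbitrarily many Gaussian moments, so $\kappa_0$ must in general depend on $\mu$.

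Assumption 3(b) cannot be omitted either. Take $\phi=(u_0+u_1u_3+u_2u_4,\ u_1)$ and $\theta_0=(1,0)$, with $u_3=u_4=0$ along the trajectory. Under $\mu$, let $(u_1,u_2)$ be independent of the other coordinates and have density proportional to $e^{-u_2}$ on the unit circle. For $K=\partial_{u_1}\partial_{u_4}-\partial_{u_2}\partial_{u_3}$, the function $K[gP]$ equals the angular derivative of $g$ on $\Omega$. Hence $\int K[gP]\,d\mu=\int gu_1\,d\mu$.

## 7 Bias correction to every order

The instrument $\psi_n$ depends on $\theta_0$ and on the clean trajectory. The estimator below does not construct it. Its existence is used only in the proof.

Let $\mathbf g$ be the vector of monomials in $\xi$ of degree at most $\kappa$. For coefficients $c=(c_\alpha)_{2\le|\alpha|<r}$, define

$$
\mathsf m(\theta,c;\vartheta)=\hat{\mathbb E}(\mathbf gP_\theta)+\sum_\alpha c_\alpha\,\hat{\mathbb E}\,\partial^\alpha[\mathbf gP_\vartheta].
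$$

When $\vartheta=\theta$, this is the corrected moment function of Evdokimov and Zeleneev [3]. For fixed $\vartheta$ it is affine in $(\theta,c)$.

Start from $\theta^{(0)}=\hat\theta_{\rm LS}$. Let $\theta^{(i+1)}$ be the $\theta$ component of any solution of the convex program

$$
\min_{\theta,c}\ \big\|\mathsf m(\theta,c;\theta^{(i)})\big\|+\sum_\alpha|c_\alpha|^{r/|\alpha|}. \tag{6}
$$

A solution exists, since minimizing over $\theta$ leaves a continuous coercive function of $c$. Set $\hat\theta_r=\theta^{(r^2)}$.

**Theorem 10 (Consistency to every order).** Fix $r\ge3$ and $\kappa\ge\kappa_0$. There are $\delta_0>0$ and $C$ such that, for all regular noises with $\delta\le\delta_0$,

$$
\|\hat\theta_r-\theta_0\|\le C\delta^r+O_p(\tau_n).
$$

*Proof.* Let $F$ range over the entries of $\phi\phi^\top$, $\phi P$, $\partial^\alpha[\mathbf gP]$, and $\partial^\alpha[\mathbf g\phi^\top]$, for $|\alpha|<r$. Put

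$$
\varepsilon=\delta^r+\sum_F|\Delta_F|=\delta^r+O_p(\tau_n).
$$

It suffices to show that the error is at most $C\varepsilon$ whenever $n$ is large and $\varepsilon$ is below a small constant. The remaining estimates are deterministic.

**Expansion at the true parameter.** Suppose $\varepsilon\le\bar\varepsilon\le1$ and $|c_\alpha|\le C\bar\varepsilon^{|\alpha|/r}$. Put $c(\omega)=1+\sum c_\alpha\omega^\alpha$. By Lemma 6,

$$
\mathsf m(\theta_0,c;\theta_0)=\int(cG)(\partial)[\mathbf gP]\,d\mu_n+O(\varepsilon).
$$

The constant term of $cG$ contributes zero because $P(\xi_j)=0$. There is no linear term. Since $\delta\le\bar\varepsilon^{1/r}$, the coefficients of degree at least $r$ are $O(\bar\varepsilon)$. Thus

$$
\mathsf m(\theta_0,c;\theta_0)=\int K_c[\mathbf gP]\,d\mu_n+O(\bar\varepsilon), \tag{7}
$$

where $K_c\in\mathcal K$ is the part of $cG$ of degrees $2$ through $r-1$.

**A feasible point.** Let $\vartheta$ be the current iterate, and suppose $D=\|\vartheta-\theta_0\|\le1$. Let $c^*$ be the Taylor polynomial of $1/G$ of degree $r-1$. Then $|c^*_\alpha|\le C\delta^{|\alpha|}$ and $K_{c^*}=0$. By (7), the objective in (6) at $(\theta_0,c^*)$ is at most $C\bar\varepsilon$, where

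$$
\bar\varepsilon=\varepsilon+\varepsilon^{2/r}D\le2\varepsilon^{2/r}.
$$

Any minimizer $(\theta^+,c)$ therefore satisfies

$$
\|\mathsf m(\theta^+,c;\vartheta)\|\le C\bar\varepsilon,\qquad|c_\alpha|\le C\bar\varepsilon^{|\alpha|/r}.
$$

**Contraction.** By definition of $\mathsf m$,

$$
\mathsf m(\theta^+,c;\vartheta)=\mathsf m(\theta_0,c;\theta_0)-\hat{\mathbb E}(\mathbf g\phi^\top)(\theta^+-\theta_0)+O(\bar\varepsilon^{2/r}D).
$$

Write $\psi_n=W_n\mathbf g$ and multiply by the bounded matrix $W_n$. By (4), it annihilates the integral in (7). Also $W_n\hat{\mathbb E}(\mathbf g\phi^\top)=I+O(\varepsilon^{2/r})$. Consequently

$$
\|\theta^+-\theta_0\|\le C(\bar\varepsilon+\bar\varepsilon^{2/r}D)\le C\varepsilon+C\varepsilon^{4/r^2}D.
$$

Lemma 6 and Assumption 3(a) give $\|\hat\theta_{\rm LS}-\theta_0\|\le C\varepsilon^{2/r}\le1$. For small $\varepsilon$, all iterates have $D\le1$, and the error after $i$ steps is at most $2C\varepsilon+(C\varepsilon^{4/r^2})^i$. At $i=r^2$ this is $O(\varepsilon)$. ∎

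**Remark 11.** For white noise, the bound is $O_p(h^\beta+h^\gamma\sqrt{N/n}+h^{r\gamma})$. At $r=3$ this is the rate of BC and IV in [1], obtained without the covariance. For a slow sensor it is $O_p(h^{p-m}+\delta T^{-1/2}+\delta^r)$. The exponents in (6) make each $c_\alpha$ scale like a moment of order $|\alpha|$, which is why $\delta$ need not be supplied.

## 8 Gaussian noise

Now let $\phi$ be polynomial and let $\eta_j$ have law $\mathcal N(0,\Sigma_n)$. The matrix $\Sigma_n$ is unknown and may be singular. The noise need not be small.

For a symmetric matrix $S$, put $\mathcal B_S=\frac12\sum_{i,k}S_{ik}\partial_i\partial_k$. This is the bias operator of [1], with its covariance left free. On polynomials, $e^{\mathcal B_S}$ is a finite sum, and averaging over the noise acts as $e^{\mathcal B_{\Sigma_n}}$. Define

$$
H_n(\theta,S)=\int e^{\mathcal B_S}[\mathbf gP_\theta]\,d\mu_n .
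$$

**Lemma 12.** There is a degree $\kappa_1$ such that, for each $\kappa\ge\kappa_1$ and each bounded set of pairs $(\theta,S)$,

$$
\|\theta-\theta_0\|\le C\|H_n(\theta,S)\|
$$

on that set for all large $n$. The matrix $S$ may be indefinite.

The proof is in Appendix D. Fix $R$ with $\|\theta_0\|,\|\Sigma_n\|\le R$, and let

$$
(\hat\theta_{\rm G},\hat\Sigma)\in\operatorname*{arg\,min}_{\|\theta\|\le R,\ \Sigma=\Sigma^\top,\ \|\Sigma\|\le R}\big\|\hat{\mathbb E}\,e^{-\mathcal B_\Sigma}[\mathbf gP_\theta]\big\|. \tag{8}
$$

This program is not convex. Its size does not depend on $n$, and it requires no integration of the differential equation.

**Theorem 13 (Gaussian consistency).** For $\kappa\ge\kappa_1$,

$$
\hat\theta_{\rm G}=\theta_0+O_p(\tau_n).
$$

In particular, a slow Gaussian sensor with unknown spectrum and any fixed noise level gives error $O_p(h^{p-m}+T^{-1/2})$.

*Proof.* The polynomials averaged in (8) have bounded degree and bounded coefficients. Applying Lemma 6 to each monomial gives

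$$
\hat{\mathbb E}\,e^{-\mathcal B_\Sigma}[\mathbf gP_\theta]=H_n(\theta,\Sigma_n-\Sigma)+O_p(\tau_n),
$$

uniformly over the feasible set. Since $H_n(\theta_0,0)=0$, the minimum in (8) is $O_p(\tau_n)$. Hence $H_n(\hat\theta_{\rm G},\Sigma_n-\hat\Sigma)=O_p(\tau_n)$. Apply Lemma 12, and then (3). ∎

The theorem makes no claim about $\hat\Sigma$. These moments may leave part of the covariance undetermined without affecting the rate for $\theta_0$.

## 9 Example: van der Pol oscillator

Consider

$$
\ddot x=\theta_1(1-x^2)\dot x+\theta_2x,\qquad\theta_1>0>\theta_2,
$$

with $\xi=(x,\dot x,\ddot x)$. The limit cycle lies on no algebraic curve [6]. Assumption 3 therefore holds whenever $\mu$ gives the cycle positive mass.

Here the degree is explicit: $\kappa_0=5r-8$ suffices. To see this, let $K\in\mathcal K$ be nonzero, with top homogeneous part $K_j$. The Hessian of the right-hand side in $(x,\dot x)$ has determinant $-4\theta_1^2x^2$. Its gradient therefore covers an open set, and $K_j(\nabla P)\not\equiv0$.

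Take $g=P^{j-1}K_j(\nabla P)$, of degree at most $5j-3\le5r-8$. On $\Omega$ we have $g=0$ and $K[gP]=j!\,K_j(\nabla P)^2$. Thus (5) is nonzero. If $K=0$ and $v\ne0$, take $g=\phi^\top v$ instead.

The same system shows that Theorem 10 cannot be made exact. Let $\pi$ be the occupation measure of the cycle and $\mathsf D_0$ the unit mass at the origin. A trajectory that takes two thirds of the record to escape the origin has

$$
\mu=\tfrac23\mathsf D_0+\tfrac13\pi.
$$

Rescaling time by $\lambda$ changes the parameter to $(\lambda\theta_1,\lambda^2\theta_2)$. Let $\mu'$ and $\pi'$ be the corresponding images of $\mu$ and $\pi$ under $\operatorname{diag}(1,\lambda,\lambda^2)$.

**Proposition 14.** For every $\delta>0$ there are $\lambda\ne1$ and centered laws $\nu,\nu'$, with $L^k$ norms at most $C_k\delta$, such that $\mu*\nu=\mu'*\nu'$.

*Proof.* Let $\nu$ have density proportional to $\exp(-\sqrt{1+\|\xi\|/\delta})$. The measure $\mu'$ has the convolution inverse

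$$
\iota=\tfrac32\sum_{k\ge0}(-\tfrac12)^k(\pi')^{*k}.
$$

Set $\nu'=\nu*\mu*\iota=\nu+\nu*(\mu-\mu')*\iota$.

The logarithm of the density $\nu$ is Lipschitz, so $|\nu*(\mu-\mu')|\le C_\delta|\lambda-1|\,\nu$ for $\lambda$ near $1$. Also $\nu(\xi-a)\le e^{\sqrt{\|a\|/\delta}}\nu(\xi)$, which gives

$$
\nu*|\iota|\le\tfrac32\sum_k2^{-k}e^{\sqrt{Ck/\delta}}\,\nu\le C_\delta\,\nu.
$$

Hence $0\le\nu'\le2\nu$ when $\lambda$ is close enough to $1$. The mass of $\nu'$ is one. It is centered because all the measures involved are symmetric under $\xi\mapsto-\xi$. ∎

Every average $\hat{\mathbb E}F$ has the same limit in these two experiments. No continuous function of finitely many such averages is consistent for both. This statement concerns the noise class of Definition 5. We do not claim that $\nu$ and $\nu'$ arise by differentiating one sensor signal, and the statement does not cover estimators that use the order of the samples.

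## 10 Example: Lorenz system

Take the parameters $(10,28,8/3)$ and the features $\phi=(x_1,x_2,x_3,x_1x_2,x_1x_3)$ of [1]. Let the trajectory be typical for the physical measure of the attractor [7].

The real Zariski closure of the support of that measure is invariant, as are its irreducible components. At these parameters there is no invariant algebraic surface [8]. An invariant algebraic set of dimension at most one is a finite union of orbits, which the support is not. The closure is therefore $\mathbb R^3$, and Assumption 3 holds. Theorems 8, 10, and 13 apply to all three equations.

The curvature argument of §9 is unavailable, because the three right-hand sides have Hessians of ranks $0$, $2$, and $2$. Each $P$ is also constant along some direction, so $\mathcal K_0\ne0$ and the corrected moments of that equation have a rank-deficient Jacobian. This example needs the degenerate case of Theorem 7.

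## 11 Conclusion

The bias of a direct estimator can be removed to every order without knowing the distribution or spectrum of the noise. For polynomial systems with Gaussian noise it can be removed exactly. The model equation and the boundedness of the trajectory supply the information usually taken from a noise model.

The results are asymptotic, and we have not tested them numerically. The constants depend on $r$ and on the system, and moment conditions of high degree may be poorly conditioned. Choosing instruments of small variance remains open.

## Appendix A. Related work

### A.1 Bias

The estimators of [1] and the later sample-split estimator [2] require independent measurement errors. Instruments computed from model predictions are developed in [9]. Linear errors-in-variables identification is surveyed in [10], and [11] uses third-order cumulants for linear continuous-time models.

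Expansions such as (1) appear in Chesher [12]. The work closest to §7 is Evdokimov and Zeleneev [3], who estimate the correction coefficients jointly with the parameter. Their general theorem assumes global identification and a Jacobian of full column rank, and they illustrate these conditions with an instrument or a second measurement. Theorem 7 proves the part of identification that concerns $\theta_0$ from the model equation and Assumptions 1–3. It also covers cases where the full rank condition is false. The penalty in (6) handles that deficiency and yields a convex procedure.

### A.2 Identification without side information

Reiersøl [5] showed that a linear relation with Gaussian errors is identified when the regressor is not Gaussian. Ben-Moshe [13] treats several regressors. Nonlinear results include Schennach and Hu [14] and Gassiat, Le Corff and Lehéricy [15].

The latter two assume that the errors in the regressor and response are independent. Here both errors come from one sensor signal. For instance, $\mathbb E\,e\ddot e=-\mathbb E\dot e^2$. Our results allow arbitrary dependence among the coordinates of $\eta_j$.

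### A.3 Gaussian deconvolution

Correcting polynomial moments by the inverse heat operator is the basis of adjusted least squares [16, 4]. It is also used for stochastic dynamics in [17]. The consistency results described in [4], due to Kukush, Markovsky and Van Huffel and to Shklyar, take the covariance as known up to one scalar. Theorem 13 leaves the entire matrix unknown.

## Appendix B. Proof of Lemma 6

By the mean value theorem and the moment bounds, $F(\hat\xi_j)-F(\xi_j+\eta_j)$ is $O(\rho)$ in $L^2$. Likewise, $U_j=F(\xi_j+\eta_j)-F(\xi_j)$ is $O(\delta)$ in $L^4$.

Davydov's inequality [18] gives, for $i\ne j$,

$$
|\operatorname{Cov}(U_i,U_j)|\le C\,\mathsf a(|i-j|)^{1/2}\|U_i\|_{L^4}\|U_j\|_{L^4}.
$$

The average of the $U_j$ thus has variance $O(\delta^2N/n')$. Since the $\eta_j$ have a common law, the first equality follows.

For the second, expand $F(\xi+\eta_1)$ to degree $r-1$. The remainder is at most $C\|\eta_1\|^r(1+\|\eta_1\|)^k$ for some $k$, and its expectation is $O(\delta^r)$. ∎

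## Appendix C. Proof of Theorem 7

Polynomials are dense in $C^\infty(\mathbb R^d)$ and $\Omega$ is compact. A null operator therefore satisfies $\int L[g]\,d\mu=0$ for every smooth $g$. We use three consequences.

- The operator $PM$ is null for every $M$, because $P=0$ on $\Omega$.
- If $L$ is null, so is $[L,P]$.
- A function is null exactly when it vanishes on $\Omega$. A null element of $\mathcal A$ is therefore zero.

### C.1 Operators along rulings

**Fact 15 (Holmgren's theorem [19, Theorem 8.6.5]).** Suppose a distribution solves a homogeneous linear differential equation with analytic coefficients. If, near a point, it vanishes on one side of a $C^1$ hypersurface that is noncharacteristic at that point, then it vanishes in a neighborhood of the point.

If $L$ is null, then $\mu$ solves the transposed equation. Hence, if $L$ has positive order and a smooth function $\chi$ has a local maximum on $\Omega$ at $\xi^*$,

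$$
\sigma_L(\xi^*,\nabla\chi(\xi^*))=0. \tag{9}
$$

A **ruled chart** at $\xi_0$ is an analytic diffeomorphism

$$
\Psi(b,a)=\zeta(b)+E(b)a,\qquad\Psi(0,0)=\xi_0,
$$

from $B\times\mathbb R^{d-k}$ onto an open subset of $\mathbb R^d$. Here $B\subset\mathbb R^k$ is an open ball about zero and $E(b)$ has orthonormal columns. The affine spaces $\Psi(b,\cdot)$ are its *rulings*.

**Lemma 16.** Let $\Psi$ be a ruled chart at $\xi_0\in\Omega$, and let $L$ have positive order. Suppose there are $\omega\in\mathbb R^d$ and a continuous function $f$ on $B$, with $f(0)\ne0$, such that

$$
\sigma_L(\Psi(b,a),\omega+\omega')=f(b)\qquad\text{whenever }E(b)^\top\omega'=0.
$$

Then $L$ is not null.

*Proof.* Choose a closed ball $B'\subset B$ about zero on which $f\ne0$. The set $\Omega\cap\Psi(B'\times\mathbb R^{d-k})$ is compact, because $\|a\|=\|\xi-\zeta(b)\|$ is bounded on it.

Maximize $\chi=\omega\cdot\xi-\Lambda\|b\|^2$ over this set. For large $\Lambda$, the maximizer has $b$ in the interior of $B'$. It is then a local maximum on $\Omega$. There $\nabla\chi=\omega+\omega'$ with $E(b)^\top\omega'=0$. If $L$ were null, (9) would give $f(b)=0$. ∎

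The next lemma is the analytic case of a classical fact about gradient maps [20].

**Lemma 17.** Suppose $\nabla^2P$ attains its maximal rank $k$ at $\xi_0$. There is a ruled chart at $\xi_0$ in which $\nabla P=\Gamma(b)$ depends only on $b$. The coordinates $b_1,\dots,b_k$ are components of $\nabla P-\nabla P(\xi_0)$. The Hessian $\nabla^2P$ has kernel $\operatorname{range}E(b)$ throughout the chart.

*Proof.* Let $b(\xi)$ consist of $k$ components of $\nabla P-\nabla P(\xi_0)$ whose differentials are independent at $\xi_0$. By the constant rank theorem, $\nabla P=\Gamma(b(\xi))$ near $\xi_0$, for an analytic immersion $\Gamma$.

The tangent space to a level set of $b$ is $\ker\nabla^2P$. Since the Hessian is symmetric, this equals $(\operatorname{range}\Gamma'(b))^\perp$, which is constant on the level set. Each level set is therefore locally affine.

Choose an analytic orthonormal frame $E(b)$ for this space, and an analytic section $\zeta$ of $b$ with $\zeta(0)=\xi_0$. Then

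$$
\nabla P(\zeta(b)+E(b)a)=\Gamma(b)
$$

for small $a$, and by analyticity for all $a$.

It follows that $\Psi$ has the analytic left inverse $b=b(\xi)$, $a=E(b)^\top(\xi-\zeta(b))$. It is thus a diffeomorphism onto an open set. Differentiating the last display identifies the kernel of the Hessian. ∎

### C.2 The rigidity argument

If $KP=PK$, then $KP$ is null. Hence $Q$ is null, as claimed. Suppose instead that $[K,P]\ne0$. We derive a contradiction.

**Conjugation.** Write $P_i=\partial_i[P]$ and expand

$$
e^{-sP}Ke^{sP}=K(\partial+s\nabla P)=\sum_{j=0}^qs^jM_j,\qquad M_q\ne0.
$$

The coefficients of each $M_j$ lie in $\mathcal A$. Differentiating in $s$ gives $jM_j=[M_{j-1},P]$, with $M_0=K$. In particular $q\ge1$.

The operator $M_1-Q=(KP-Q)-PK$ is null. Repeated commutators with $P$ show that $M_j$ is null for every $j\ge2$. Put $M=M_q$ and let $\ell$ be its order. Either $M$ or $M-Q$ is null.

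Since $K$ commutes with $\partial_i$, its conjugate commutes with $\partial_i+sP_i$. Comparing coefficients of $s^{q+1}$ and $s^q$ gives

$$
[M,P_i]=0,\qquad[\partial_i,M]=[M_{q-1},P_i]. \tag{10}
$$

**The case $\ell\ge1$.** Multiply a nonzero top-order coefficient of $M$ by a nonzero minor of $\nabla^2P$ of maximal size, taken to be $1$ if the Hessian vanishes. By analyticity, the product is a nonzero element of $\mathcal A$. It is therefore nonzero at some $\xi_0\in\Omega$. Use the chart of Lemma 17 at $\xi_0$.

In this chart, any operator can be written as $A=\sum_\alpha A_\alpha\partial_b^\alpha$, where each $A_\alpha$ differentiates only in $a$. With $\mathbf e_j$ the $j$th unit multi-index,

$$
[A,b_j]=\sum_\alpha\alpha_jA_\alpha\partial_b^{\alpha-\mathbf e_j}. \tag{11}
$$

Each $b_j$ is one of the $P_i$ minus a constant. By (10) and (11), $M$ has no $b$ derivatives. Thus

$$
\sigma_M(\xi,\omega+\omega')=\sigma_M(\xi,\omega)\qquad\text{if }E(b)^\top\omega'=0. \tag{12}
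$$

Next apply (11) to $A=M_{q-1}$. The operator $[\partial_i,M]$ is obtained by differentiating the coefficients of $M$, so it has order at most $\ell$. By (10), the same holds for every $[A,b_j]$. Hence $A'=A-A_0$ has order at most $\ell+1$.

The operator $A_0$ commutes with every $P_i$, since $P_i$ depends only on $b$. Therefore $[\partial_i,M]=[A',P_i]$ on the chart. Return to the original coordinates and compare terms of order $\ell$. If $\sigma'$ is the part of the symbol of $A'$ of degree $\ell+1$, then

$$
\nabla_\xi\sigma_M(\xi,\omega)=\nabla^2P(\xi)\,\nabla_\omega\sigma'(\xi,\omega).
$$

Because $E(b)^\top\nabla^2P=0$, the function $\sigma_M(\cdot,\omega)$ is constant on each ruling.

Choose $\omega$ with $\sigma_M(\xi_0,\omega)\ne0$. Together with (12), this verifies the hypothesis of Lemma 16. Neither $M$ nor $M-Q$ is null, a contradiction.

**The case $\ell=0$, $q\ge2$.** Now $M$ is a nonzero null element of $\mathcal A$, which is impossible.

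**The case $\ell=0$, $q=1$.** Now $[K,P]$ is multiplication by the function $M$. Applying it to $e^{\omega\cdot\xi}$ gives

$$
K(\omega+\partial)[P]-K(\omega)P=M.
$$

Setting $\omega=0$ shows that $M=K[P]$. Thus

$$
\big(K(\omega+\partial)-K(\omega)-K(\partial)\big)[P]=0\qquad\text{for all }\omega.
$$

The coefficient of each monomial in $\omega$ is a constant-coefficient operator that annihilates $P$. We may therefore substitute $\omega=t\partial$. With $K_j$ the homogeneous parts of $K$, we obtain

$$
\sum_{j\ge2}\big((1+t)^j-t^j-1\big)K_j[P]=0\qquad\text{for all }t.
$$

The polynomials in $t$ have distinct degrees $j-1$. Hence every $K_j[P]$ is zero, and $M=0$. This is the final contradiction. ∎

## Appendix D. Proof of Lemma 12

Let $H$ denote $H_n$ with $\mu$ in place of $\mu_n$. Define the linear space

$$
\mathcal S_0=\{S=S^\top:\ S\nabla P\equiv0\}.
$$

For $S\in\mathcal S_0$, the operator $\mathcal B_S$ commutes with $P$. Consequently

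$$
H_n(\theta_0,S)=0\qquad(S\in\mathcal S_0). \tag{13}
$$

**Flat operators.** Call an operator of positive order *flat along* a subspace $U$ if its principal symbol

- has coefficients in $\mathcal A$,
- is unchanged by translating $\xi$ along $U$, and
- is unchanged by translating $\omega$ along $U^\perp$.

Such an operator is not null. Indeed, Assumption 3(b) gives a point of $\Omega$ where its symbol is nonzero, and Lemma 16 applies with rulings parallel to $U$.

For a polynomial $Q$, put $Q_S=e^{\mathcal B_S}Qe^{-\mathcal B_S}$. Leibniz's rule gives

$$
Q_S=\sum_\alpha\frac1{\alpha!}\,\partial^\alpha\big[e^{\mathcal B_S}[Q]\big]\,(S\partial)^\alpha.
$$

Let $\ell$ be the degree of $Q$ in the variables along $\operatorname{range}S$. The operator $\mathcal B_S$ lowers this degree. Hence $Q_S$ has order $\ell$ and principal symbol $(S\omega\cdot\partial)^\ell[Q]/\ell!$.

Suppose $Q$ is a linear combination of $y$ and the components of $\phi$. If $\ell\ge1$, then $Q_S$ is flat along $\operatorname{range}S$. If $\ell\le1$, then $Q_S=Q+(S\nabla Q)\cdot\partial$, and $S\nabla Q$ is constant along $\operatorname{range}S$.

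**The zeros of $H$.** Suppose $H(\theta,S)=0$ for every degree $\kappa$. Since $e^{\mathcal B_S}$ is a bijection on polynomials, $(P_\theta)_S$ is null. It cannot be flat, so it has order zero. Thus $S\nabla P_\theta\equiv0$ and $P_\theta=0$ on $\Omega$. By Assumption 3(a),

$$
\theta=\theta_0,\qquad S\in\mathcal S_0. \tag{14}
$$

**The derivative of $H$.** Fix $S\in\mathcal S_0$. Suppose the derivative of $H$ at $(\theta_0,S)$ in a direction $(v,S')$ vanishes for every degree. We claim that

$$
v=0,\qquad S'\in\mathcal S_0. \tag{15}
$$

Put $Q=\phi^\top v$ and $V=S'\nabla P$. The operator $e^{\mathcal B_S}$ commutes with $\mathcal B_{S'}$ and with $P$, so the hypothesis says that $\mathcal B_{S'}P-Q_S$ is null. Subtracting $P\mathcal B_{S'}$ shows that

$$
L=V\cdot\partial+\tfrac12\operatorname{div}V-Q_S
$$

is null.

The operator $Q_S$ commutes with $P$. Hence $[L,P]=\nabla P^\top S'\nabla P$ is a null element of $\mathcal A$, and it vanishes identically. Differentiating gives $\nabla^2P\,V=0$. We also have $\nabla^2P\,S=0$.

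If $Q_S$ had order at least two, $L$ would be flat along $\operatorname{range}S$. Therefore

$$
L=W\cdot\partial+\tfrac12\operatorname{div}V-Q,\qquad W=V-S\nabla Q,
$$

and $W$ takes values in $\ker\nabla^2P$.

Suppose $\omega\cdot V\not\equiv0$ for some $\omega\in\ker S$. By Assumption 3(b), there is a point of $\Omega$ where $\omega\cdot V\ne0$ and the Hessian has maximal rank. In the chart of Lemma 17 at that point,

$$
\sigma_L(\xi,\omega+\omega')=\omega\cdot V=\omega\cdot S'\Gamma(b)\qquad\text{if }E(b)^\top\omega'=0.
$$

This contradicts Lemma 16. So $V$ takes values in $\operatorname{range}S$. It is also constant along $\operatorname{range}S$, and hence $\operatorname{div}V=0$.

The field $W$ has the same two properties. If $W\not\equiv0$, then $L$ is flat along $\operatorname{range}S$. So $W\equiv0$ and $L=-Q$. Assumption 3(a) gives $v=0$, and then $V=0$. This proves (15).

**A finite degree suffices.** The entries of $H$ are polynomials in $(\theta,S)$. The entries of its derivative are polynomials in $(S,v,S')$, with $S\in\mathcal S_0$. By Hilbert's basis theorem, finitely many entries of each family have the same common zeros as the whole family. There is thus a $\kappa_1$ for which both (14) and (15) follow from monomials of degree at most $\kappa_1$.

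**The inequality.** Fix $\kappa\ge\kappa_1$, and write $S=S^0+S^1$ with $S^0\in\mathcal S_0$ and $S^1\perp\mathcal S_0$. If the lemma failed, there would be a bounded sequence $(\theta_n,S_n)$, along a subsequence of $n$, with

$$
t_n:=\|\theta_n-\theta_0\|+\|S_n^1\|>0,\qquad H_n(\theta_n,S_n)/t_n\to0.
$$

The polynomials $H_n$ have bounded degree and converge coefficientwise to $H$. Every limit point of the sequence is therefore a zero of $H$, and (14) gives $t_n\to0$.

Pass to a further subsequence on which $S_n^0\to S$ and $(\theta_n-\theta_0,S_n^1)/t_n\to(v,S')$. Then $(v,S')\ne0$ and $S'\perp\mathcal S_0$. Expand $H_n$ about $(\theta_0,S_n^0)$, where it vanishes by (13). In the limit, the derivative of $H$ at $(\theta_0,S)$ annihilates $(v,S')$. This contradicts (15). ∎
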